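# MINIMAX ESTIMATION OF A CONDITIONAL MODE HIDDEN BY LEFT TRUNCATION, FOR ANALYTIC DENSITIES AND FUNCTIONAL REGRESSORS

Claude

*Autonomous unpublished manuscript*

We estimate the conditional mode of a response subject to independent left truncation when this mode lies below the support of the truncation variable, so that no observation falls near it. The conditional densities are assumed bounded and analytic in a strip of half-width $\sigma$, and $\beta$-Hölder in the covariate. The mode is nondegenerate and lies in a given interval whose upper end can be observed. At depth $\Delta$ below the truncation edge, the difficulty is governed by $\omega=\frac2\pi\arcsin e^{-\pi\Delta/(2\sigma)}$. For a covariate of dimension $k$ and a truncation law satisfying a condition of Szegő type, the minimax rate is $n^{-\beta/(2\beta+k)}$ if $\omega>2\beta/(2\beta+k)$, and $n^{-\omega/2}\ln n$ if $\omega<2\beta/(2\beta+k)$. In the second case the Szegő condition is also necessary. For infinite dimensional Gaussian covariates in a Hilbert space, and for small ball probabilities of exponential type, the minimax rate is that of complete data, at every fixed depth and without the Szegő condition. Our estimator uses $\sigma$ and $\beta$, but not the truncation law, the depth or the law of the covariate.

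*Keywords:* conditional mode, left truncation, functional regressors, minimax rate, analytic continuation, almost complete convergence

*Classification:* 62G07, 62G20, 62R10, 62N02

## 1. INTRODUCTION

In the left truncation model, a response $Y$ and its covariate $X$ are recorded only when $Y$ exceeds a random variable $T$. Nothing is seen below the lower endpoint $a_G$ of the law $G$ of $T$. Since [21], nonparametric work has therefore either assumed $a_G\le a_F$, where $a_F$ is the lower endpoint of the law of $Y$, or described $Y$ above $a_G$ only. Recent semiparametric results use a stronger overlap condition [20].

The conditional mode is a natural target here, because cutting a density to the left of its peak does not move the peak [12]. Kernel estimators under random truncation were studied in [16], and a parametric modal regression in [19]. For functional regressors, in the framework of [6], conditional quantiles were treated in [10]. Boudada and Leulmi [2] then obtained almost sure rates for a local linear estimator of the mode, assuming $a_G\le a_F$. Their simulations examine how accuracy deteriorates as truncation increases. The first of them combines Gaussian errors with exponential truncation, so that $a_G=0>a_F=-\infty$. This leads to our question: what does truncation cost when the usual condition fails, and in particular when the edge has passed the mode?

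Some structure is then needed. One option is a location model whose error law is common to all values of the covariate [3, 13]. Another is extrapolation in $y$, which was used in [4] for very smooth truncated densities without covariates. Extrapolation of analytic functions from inexact data has a long history; see [1, 5, 9, 17] and, for statistical models, [11]. It is classical that its accuracy is a power of the noise level, with a harmonic measure as exponent. To our knowledge, minimax rates for a conditional mode below the truncation edge have not been obtained.

We assume analyticity in $y$, Hölder regularity in the covariate and a nondegenerate mode. The shape of the conditional density may change with the covariate. Our regularity in $y$ is stronger than in [2], while the condition $a_G\le a_F$ disappears. We obtain three results under these assumptions.

First, the costs of extrapolation and of smoothing do not compound. In finite dimension, away from one critical depth and under the condition on $G$ below, the minimax rate is the slower of two rates: the classical regression rate, and the rate for a hidden mode without any covariate.

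Second, for the usual infinite dimensional covariates, a mode that is never observed can be estimated at the same rate as with complete data.

Third, the behaviour of $G$ at its edge matters only through the integral $\int_0^1t^{-1/2}\ln(1/G(a_G+t))\,dt$. Beyond the critical depth, the rate just described holds if and only if this integral is finite.

Section 2 defines the estimator. Sections 3 and 4 give its pointwise and uniform rates. Section 5 contains the lower bounds, the minimax rates and examples. The lemmas are proved in the Appendix.

## 2. MODEL AND ESTIMATION

Let $(X,Y)$ take values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. Replacing $d$ by $d\wedge1$, we assume $d\le1$. Let $T$ be independent of $(X,Y)$, with distribution function $G$, and put $a=a_G=\inf\{t:G(t)>0\}$. We write $\mathbb P$ for the population law and $\mathbf P$ for the law given $Y\ge T$. The observations $(X_i,T_i,Y_i)_{i\le n}$ are i.i.d. under $\mathbf P$.

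Let $f(\cdot|\xi)$ be the density of $Y$ given $X=\xi$ under $\mathbb P$. Fix $x\in\mathcal F$ and an interval $I=[y_-,y_+]$. We assume throughout that $G(y_+)>0$. The target is
$$\theta(x)=\arg\max_{y\in I}f(y|x).$$
Put $\mu(\xi)=\int G(y)f(y|\xi)\,dy$, $\mu=\mathbb P(Y\ge T)$ and $\gamma=\mathbb P(Y\ge y_+)/\mu$. Define
$$\Gamma(y)=\gamma\,G(y\wedge y_+),\qquad v_\xi=\frac{f(\cdot|\xi)}{\gamma\mu(\xi)}.$$
Independence gives
$$\mathbf P(T\le y\wedge y_+,\ Y\ge y_+)=\Gamma(y),\qquad \mathbf P(T\le y_+,\ Y\in dy\,|\,X=\xi)=\Gamma(y)v_\xi(y)\,dy.\tag{1}$$
Since $v_x$ is proportional to $f(\cdot|x)$, it suffices to estimate its derivative.

Fix $\sigma>0$ and $\beta\in(0,1]$, and set
$$S=\{z\in\mathbb C:|\operatorname{Im}z|<\sigma\},\qquad \omega(\Delta)=\frac2\pi\arcsin e^{-\pi\Delta/(2\sigma)}\quad(\Delta>0).$$
The estimator also involves a constant $\tau>0$ and a confidence parameter $\ell\ge1$. It is built in four steps.

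**Step 1: the truncation law.** Let $n_1=\lfloor n/2\rfloor$ and
$$\Gamma_n(y)=\frac1{n_1}\sum_{i\le n_1}1_{\{T_i\le y\wedge y_+,\ Y_i\ge y_+\}},\qquad a_n=\min\{y:\Gamma_n(y)\ge n^{-1/4}\}.$$
If $a_n$ does not exist, we put $\theta_n(x)=y_-$.

**Step 2: extrapolation kernels.** For an edge $A\ge a_n$, let
$$z_A(w)=A+\frac{2\sigma}\pi\ln\sin\frac{\pi w}2,\qquad 0<\operatorname{Re}w<2.$$
This function maps $\{0<\operatorname{Re}w<1\}$ conformally onto $S\setminus[A,\infty)$, and $z_A(2-w)=z_A(w)$. For real $y<A$ we have $y=z_A(\omega(A-y))$. Thus $\omega(A-y)$ is the harmonic measure of the slit $[A,\infty)$ seen from $y$. The slit is parametrized by
$$z_A(1+is)=A+\frac{2\sigma}\pi\ln\cosh\frac{\pi s}2,\qquad \frac d{ds}z_A(1+is)=\sigma\tanh\frac{\pi s}2 .$$
For $\operatorname{Re}w<1$ and $j\ge0$, define
$$D(w)=\exp\left\{\frac1\pi\int_{\mathbb R}\frac{1-w}{(1-w)^2+s^2}\ln\Big[\Gamma_n(z_A(1+is))\tanh\frac{\pi|s|}2\Big]ds\right\},\qquad Q_j(w)=D(w)e^{jw+w^2}.$$
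Then $D$ is an outer function [7, Chapter II]. It satisfies $|D|\le1$, and its boundary values satisfy, almost everywhere,
$$|D(1+is)|=\Gamma_n(z_A(1+is))\tanh(\pi|s|/2).\tag{2}$$
For $y=z_A(1+is)$ with $s>0$, put
$$K_j(w,y)=\frac1{2\pi\sigma\tanh(\pi s/2)\,Q_j(w)}\sum_{\pm}\frac{Q_j(1\pm is)}{1\pm is-w}.$$
Put $K_j(w,y)=0$ for $y\le A$, and $K_{-1}=0$. These kernels are real for real $w$.

**Step 3: one ball for each kernel.** Let $N(h)=\#\{i>n_1:d(X_i,x)\le h\}$ and $J=\lfloor\frac12\ln((n-n_1)/\ell)\rfloor$. For $0\le j\le J$, set
$$h_j=\min\{h\in(0,1]:h^{2\beta}N(h)\ge\ell e^{2j}\},\qquad N_j=N(h_j).$$
With the convention $0/0=0$, define
$$V_A(w)=\sum_{j=0}^J\frac1{N_j}\sum_{i>n_1:\ d(X_i,x)\le h_j}1_{\{T_i\le y_+\}}\frac{K_j(w,Y_i)-K_{j-1}(w,Y_i)}{\Gamma_n(Y_i)}.\tag{3}$$

**Step 4: the mode.** For $y\in I$, let $A(y)$ be the smallest of $a_n,a_n+\tau,a_n+2\tau,\dots$ that is at least $y+\tau$. Then
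$$\tau\le A(y)-y\le\max(a_n-y,2\tau).\tag{4}$$
Let $g_n(y)$ be the derivative in $y$ of $V_A(\omega(A-y))$, evaluated at $A=A(y)$. Our estimator $\theta_n(x)$ is the smallest maximizer on $I$ of $y\mapsto\int_{y_-}^yg_n$.

**Remark 2.1.** The kernels come from the Carleman–Goluzin–Krylov formula [1]. By (2), the factor $D$ cancels the inverse weight $1/\Gamma_n$ up to a phase, so the weights do not blow up at the edge. The telescoping sum (3) follows the multilevel idea of [8]: unstable kernels of high order are averaged over large balls, and stable ones over small balls.

## 3. THE POINTWISE RATE OF CONVERGENCE

For $u$ holomorphic on $S$, write $\|u\|=\sup_S|u|+\int_{\mathbb R}|u|$. We use the following hypotheses, where $M,L,p,\kappa$ are positive constants.

(H1) $\Phi_x(h):=\mathbb P(d(X,x)\le h)>0$ for all $h>0$.

(H2) Each $f(\cdot|\xi)$ extends holomorphically to $S$, with $\|f(\cdot|x)\|\le M$ and $\|f(\cdot|\xi)-f(\cdot|x)\|\le L\,d^\beta(\xi,x)$.

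(H3) $\mathbb P(Y\ge y_+|X=\xi)\ge p$ for all $\xi$.

(H4) $f(\theta(x)|x)-f(y|x)\ge\kappa(y-\theta(x))^2$ for all $y\in I$.

(H5) $a>y_-$ and $\displaystyle\mathcal I:=\int_0^1t^{-1/2}\ln\frac1{G(a+t)}\,dt<\infty$.

**Remark 3.1.** The Szegő-type condition (H5) allows $G$ to have an atom at $a$, to vanish there like any power, or even to vanish like $\exp(-t^{-s})$ with $s<1/2$. In (H2), analyticity cannot be replaced by infinite differentiability. Indeed, when $Y$ is independent of $X$, adding a smooth bump below $a$ and renormalizing can move the mode without changing $\mathbf P$.

For $m\ge1$, let
$$h(m)=\min\{h\in(0,1]:mh^{2\beta}\Phi_x(h)\ge1\},\qquad\delta(m)=h(m)^\beta,$$
and put $h(m)=\delta(m)=1$ for $m<1$. This is the usual balance of bias and variance with $m$ complete observations; compare [6, 14]. Since $\Phi_x$ is nondecreasing and at most one,
$$\delta(m/\lambda)\le\sqrt\lambda\,\delta(m)\quad(\lambda\ge1),\qquad\delta(m)\ge\min(1,m^{-1/2}).\tag{5}$$
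Our rates are
$$r_m(\Delta)=\max_{j\ge0}\,(1+j)e^{-j\omega(\Delta)}\delta(me^{-2j}),\qquad \bar r_m(\Delta)=\sum_{j\ge0}(1+j)e^{-j\omega(\Delta)}\delta(me^{-2j}).$$
Under (H1), both tend to zero as $m\to\infty$. The terms with $j>\frac12\ln m$ decrease geometrically, so $\bar r_m(\Delta)\le C_\Delta\,r_m(\Delta)\ln m$ for $m\ge2$.

**Theorem 3.2.** Assume (H1)–(H5). There are $C$ and $n_0$, depending only on $\sigma,\beta,M,L,p,\kappa,I,\tau$ and $G$, such that for $n\ge n_0$, $1\le\ell\le n^{1/4}$ and $\Delta\ge\max(a-\theta(x),2\tau)$,
$$\mathbf P\big(|\theta_n(x)-\theta(x)|>C\,\bar r_{n/\ell}(\Delta)\big)\le e^{-\ell}.$$
In particular, with $\ell=2\ln n$, we have $\theta_n(x)-\theta(x)=O_{a.co.}(\bar r_{n/\ln n}(\Delta))$.

The proof rests on three lemmas, stated under the same assumptions. We put $m=n/\ell$, and fix a closed rectangle $\mathcal R\subset\{0<\operatorname{Re}w<1\}$ whose interior contains the segment $[\omega(y_+-y_-+2\tau),\omega(\tau)]$.

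**Lemma 3.3.** There is an event $\Omega$, determined by the first $n_1$ observations and the remaining covariates, with $\mathbf P(\Omega)\ge1-e^{-\ell}/2$, on which:

i) $\sup|\Gamma_n-\Gamma|\le C\sqrt{\ell/n}$, $\ a\le a_n\le a+1/\ln n$, and $\Gamma_n\ge\Gamma/2$ on $[a_n,\infty)$;

ii) $h_j^\beta\le C\delta(me^{-2j})$ for $0\le j\le J$.

**Lemma 3.4.** On $\Omega$, the following hold for all $A\ge a_n$, $j\ge0$ and $w\in\mathcal R$.

i) For almost every $y$, the function $e^{-j(1-w)}K_j(w,y)/\Gamma_n(y)$ is holomorphic in $w$ and bounded by $C$.

ii) If $u$ is bounded and holomorphic on $S$, then
$$\int K_j(w,y)u(y)\,dy=u(z_A(w))+e^{-jw}\rho_j(w),$$
where $\rho_j$ is holomorphic and $|\rho_j|\le C\sup_S|u|$.

**Lemma 3.5.** For each fixed $\Delta'\ge2\tau$, with probability at least $1-e^{-\ell}/4$ given $\Omega$,
$$\sup_{y\in I,\ y\ge a-\Delta'}|g_n(y)-v_x'(y)|\le C\,\bar r_m(\Delta').$$
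The constant does not depend on $\Delta'$.

*Proof of Theorem 3.2.* Write $\theta=\theta(x)$ and $\theta_n=\theta_n(x)$. By construction $\int_\theta^{\theta_n}g_n\ge0$. Since $\gamma\mu(x)\le1/G(y_+)$, (H4) gives
$$\kappa G(y_+)(\theta_n-\theta)^2\le v_x(\theta)-v_x(\theta_n)\le\int_\theta^{\theta_n}(g_n-v_x').$$
Hence $|\theta_n-\theta|\le C\sup|g_n-v_x'|$, the supremum being over the points between $\theta$ and $\theta_n$.

Apply Lemma 3.5 with $\Delta_0=\max(a-y_-,2\tau)$. It gives $|\theta_n-\theta|\le t:=C_1\bar r_m(\Delta_0)$, which suffices if $\Delta\ge\Delta_0$. Otherwise, apply it again with the deterministic value $\Delta'=\min(\Delta+t,\Delta_0)$. Outside an event of total probability $e^{-\ell}$, we obtain $|\theta_n-\theta|\le C\bar r_m(\Delta')$.

It remains to show that $\bar r_m(\Delta')\le C\bar r_m(\Delta)$. Let $\alpha=\omega(\Delta_0)/2$. Since $\delta\le1$,
$$\delta(me^{-2j})\le\delta(me^{-2j})^\alpha\le(e^j\bar r_m(\Delta))^\alpha ,$$
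and summation gives $t\le C\bar r_m(\Delta)^\alpha$. The function $\omega$ is Lipschitz on $[\tau,\infty)$. So the terms of $\bar r_m(\Delta')$ with $j\le1/t$ exceed those of $\bar r_m(\Delta)$ by at most a constant factor. The other terms sum to at most $Ce^{-\alpha/t}\le Ct^{1/\alpha}\le C\bar r_m(\Delta)$. □

## 4. UNIFORM ALMOST SURE CONVERGENCE

Let $\mathcal S_{\mathcal F}\subset\mathcal F$. We assume the following.

(U) The function $\Phi(h)=\inf_{x\in\mathcal S_{\mathcal F}}\Phi_x(h)$ is positive for $h>0$. Hypotheses (H2)–(H4) hold at every $x\in\mathcal S_{\mathcal F}$ with the same constants, and (H5) holds.

In this section, $h(\cdot)$, $\delta$ and $\bar r$ are computed with $\Phi$. Take $\ell=3\ln n$ and $h=h(n/\ell)$. Choose a maximal family $(x_i)$ in $\mathcal S_{\mathcal F}$ with mutual distances larger than $2h$; this choice uses $\Phi$. Let $\tilde\theta_n(x)=\theta_n(x_i)$, where $x_i$ is a nearest point to $x$. No separate entropy condition is needed.

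**Theorem 4.1.** Under (U), if $\Delta\ge2\tau$ and $\theta(x)\ge a-\Delta$ on $\mathcal S_{\mathcal F}$, then
$$\sup_{x\in\mathcal S_{\mathcal F}}|\tilde\theta_n(x)-\theta(x)|=O_{a.co.}\big(\bar r_{n/\ln n}(\Delta)\big).$$

*Proof.* The balls $B(x_i,h)$ are disjoint, so there are at most $1/\Phi(h)\le n$ of them. Theorem 3.2 therefore holds at all the $x_i$ outside an event of probability $n^{-2}$. As in its proof, (H4) and Cauchy's inequality give
$$\kappa|\theta(x)-\theta(x_i)|\le\sup_{\mathbb R}|f'(\cdot|x)-f'(\cdot|x_i)|\le L(2h)^\beta/\sigma .$$
Finally $h^\beta\le\bar r_{n/\ell}(\Delta)$, and (5) concludes. □

## 5. THE COST OF TRUNCATION

### 5.1. Lower bounds

Fix the law of $X$ and a point $\theta_0\in(y_-,y_+)$. Let $\mathcal C$ be the class of conditional densities satisfying (H2)–(H4) with $\theta(x)\ge\theta_0$. The minimax error is
$$R_n(G)=\inf\Big\{r:\ \text{some estimator }\hat\theta\text{ satisfies }\sup_{\mathcal C}\mathbf P(|\hat\theta-\theta(x)|>r)\le\tfrac14\Big\}.$$
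Here the estimator may use $G$ and the law of $X$. Complete data correspond to $G\equiv1$. We require the class to have some room.

(H6) There is a density $f_0$, holomorphic on $S$, with $\|f_0\|<M$, $\int_{y_+}^\infty f_0>p$ and $f_0(\theta_0)-f_0(y)\ge2\kappa(y-\theta_0)^2$ on $I$.

A Gaussian density centred at $\theta_0$ will do when $M$ is large and $p,\kappa$ are small.

**Theorem 5.1.** Assume (H1) and (H6).

i) For every $G$, and for complete data, $R_n(G)\ge c\,\delta(n)$.

ii) If $\Delta=a-\theta_0>0$, then $R_n(G)\ge c\,r_n(\Delta)$.

iii) If $\Delta=a-\theta_0>0$ and $\mathcal I=\infty$, then $R_n(G)/(n^{-\omega(\Delta)/2}\ln n)\to\infty$.

We need functions that are almost invisible in the data but have a large derivative at $\theta_0$. Call an entire function $E$ *admissible* if it is positive on $\mathbb R$, bounded on $\{0\le\operatorname{Re}w\le2\}$, and
$$|E(is)|=1,\qquad|E(1+is)|^2\,G(z_a(1+is))\le e^2\qquad(s\in\mathbb R).$$
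The constant $E\equiv1$ is admissible. In the next three lemmas, the statements involving $E$ or $u$ assume $\Delta=a-\theta_0>0$, and $\omega=\omega(\Delta)$.

**Lemma 5.2.** Let $E$ be admissible. For all $\Lambda\ge\Lambda_0(E)$ there is a function $u$, holomorphic on $S$ and real on $\mathbb R$, such that
$$\sup_S|u|\le1,\qquad\int uf_0>0,\qquad\int u^2Gf_0\le e^{2-2\Lambda},\tag{6}$$
and $-u'(\theta_0)\ge cE(\omega)\Lambda e^{-\Lambda\omega}$. The constant $c>0$ does not depend on $E$ or $\Lambda$.

**Lemma 5.3.** Part i) of Theorem 5.1 holds. Moreover, if $u$ is holomorphic on $S$, real on $\mathbb R$, satisfies (6) and has $u'(\theta_0)<0$, then
$$R_n(G)\ge c\,\delta(ne^{-2\Lambda})\,|u'(\theta_0)|,$$
with $c>0$ independent of $u$, $\Lambda$ and $n$.

**Lemma 5.4.** If $\mathcal I=\infty$, there are admissible functions with $E(\omega)$ arbitrarily large.

*Proof of Theorem 5.1.* Take $E\equiv1$ and $\Lambda=j$ in Lemmas 5.2 and 5.3. Then $R_n(G)$ is at least a constant times each term of $r_n(\Delta)$ with $j\ge\Lambda_0$. By (5), the remaining terms are at most $C\delta(n)$, so i) completes the proof of ii).

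For iii), take $\Lambda=\frac12\ln n$, for which $\delta(ne^{-2\Lambda})=1$. The lower limit of $R_n(G)/(n^{-\omega/2}\ln n)$ is then at least $cE(\omega)$ for every admissible $E$. Lemma 5.4 concludes. □

### 5.2. Minimax rates

**Theorem 5.5.** Assume (H1) and (H6).

i) *Any covariate.* If $\Delta=a-\theta_0>0$ and $\mathcal I<\infty$, then for large $n$
$$c\,r_n(\Delta)\le R_n(G)\le C\,\bar r_n(\Delta)\le C'r_n(\Delta)\ln n.$$

ii) *Finite dimension.* Suppose in addition that $\Phi_x(h)\asymp h^k$ with $k\ge0$, and put
$$\Delta^*=\frac{2\sigma}\pi\ln\frac1{\sin\big(\pi\beta/(2\beta+k)\big)}.$$
Then
$$R_n(G)\asymp\begin{cases}n^{-\beta/(2\beta+k)}&\text{if }\Delta<\Delta^*,\\[2pt] n^{-\omega(\Delta)/2}\ln n&\text{if }\Delta>\Delta^*.\end{cases}$$
For $\Delta>\Delta^*$, this rate is attainable if and only if $\mathcal I<\infty$. For $\Delta=\Delta^*$, $R_n(G)$ lies between constant multiples of $n^{-\omega(\Delta)/2}\ln n$ and $n^{-\omega(\Delta)/2}\ln^2n$.

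iii) *Infinite dimension.* Suppose that, as $h\to0$, either $\Phi_x(2h)/\Phi_x(h)\to\infty$, or $\ln(1/\Phi_x(h))\asymp h^{-s}$ for some $s>0$. Then
$$R_n(G)\asymp\delta(n)$$
for every $G$ with $G(y_+)>0$, and also for complete data. In the second case $\delta(n)\asymp(\ln n)^{-\beta/s}$.

*Proof.* i) Combine Theorem 5.1, inequality (5), and Theorem 3.2 with $\ell=2$ and $\tau=\Delta/2$.

ii) Here $\delta(m)\asymp\min(1,m^{-\beta/(2\beta+k)})$. The terms of $\bar r_n(\Delta)$ with $j\le\frac12\ln n$ are of order
$$n^{-\beta/(2\beta+k)}(1+j)\exp\Big\{j\Big(\frac{2\beta}{2\beta+k}-\omega(\Delta)\Big)\Big\}.$$
The other terms sum to order $n^{-\omega(\Delta)/2}\ln n$. The coefficient of $j$ in the exponential has the sign of $\Delta-\Delta^*$, and the three cases follow from i). The necessity of $\mathcal I<\infty$ is Theorem 5.1 iii).

iii) The lower bound is Theorem 5.1 i). For the upper bound, keep only the observations with $T_i\le y_+\le Y_i$, and replace their $T_i$ by $y_+$. They form a sample from the model with $T\equiv y_+$, which satisfies (H5). With probability tending to one, uniformly over $\mathcal C$, there are at least $pG(y_+)n/2$ of them. By Theorem 3.2 and (5), it suffices to show that $\bar r_n(\Delta)\le C_\Delta\delta(n)$ for every $\Delta$.

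In the first case, for every $k$ there is $C\ge1$ such that $\Phi_x(h')\ge C^{-1}(h'/h)^k\Phi_x(h)$ for $0<h\le h'\le1$. Hence $h(ne^{-2j})\le(Ce^{2j})^{1/(2\beta+k)}h(n)$. We choose $k$ with $2\beta/(2\beta+k)<\omega(\Delta)$ and sum over $j$.

In the second case, $\delta(m)\asymp(\ln(e+m))^{-\beta/s}$. Hence $\delta(ne^{-2j})\le C(1+j)^{\beta/s}\delta(n)$, and we sum again. □

**Remark 5.6.** Smoothing over a single ball of radius $h$ and then extrapolating leads to a bound of the form $h^\beta+(nh^k)^{-\omega/2}$, up to logarithms. Its minimum has order $n^{-\beta\omega/(2\beta+k\omega)}$. For $k>0$, this is slower by a power of $n$ than both rates in ii), which explains the use of several balls in (3).

**Remark 5.7.** Under the same hypotheses the conditional median cannot be estimated uniformly consistently. For small fixed $\varepsilon$, the densities $(1-\varepsilon)f_0+\varepsilon f_0(\cdot+b)$, taken independent of the covariate, satisfy (H2)–(H4). As $b\to\infty$, their observed laws converge in total variation to that of $f_0$. Their medians converge to the quantile of $f_0$ of level $(1/2-\varepsilon)/(1-\varepsilon)$, which is not its median.

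### 5.3. Examples

**Example 1.** Let $X$ be Gaussian in a separable Hilbert space, with a covariance of infinite rank. Let $d$ come from the norm, and let $x$ belong to the support. We check the first condition of Theorem 5.5 iii).

Fix $k$, and split $X-x$ into its first $k$ principal coordinates and an independent remainder of norm $\varrho$. The probability $\Psi(r)$ that the first part has norm at most $r$ is equivalent to a constant times $r^k$. So $\Psi(2r)\ge2^{k-1}\Psi(r)$ for small $r$. Now
$$\Phi_x(h)=\mathbb E\big[\Psi(\sqrt{h^2-\varrho^2})1_{\{\varrho<h\}}\big],\qquad\sqrt{4h^2-\varrho^2}\ge2\sqrt{h^2-\varrho^2}.$$
Thus $\Phi_x(2h)\ge2^{k-1}\Phi_x(h)$ for small $h$, and $k$ is arbitrary. Truncation therefore does not change the minimax rate for any such covariate.

**Example 2.** Let $Y=Y_0+\varepsilon$, where $\varepsilon$ is independent of $(X,Y_0)$ and has a Gaussian density $\varphi$. Suppose that the law of $Y_0$ given $X=\xi$ is $\beta$-Hölder in $\xi$ for the Wasserstein distance $W_1$. Since $\|\varphi(\cdot-t)-\varphi(\cdot-t')\|\le\|\varphi'\|\,|t-t'|$, a coupling shows that (H2) holds for every $\sigma$.

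The critical depth $\Delta^*$ is proportional to $\sigma$. Under the other hypotheses, the rate $n^{-\beta/(2\beta+k)}$ is thus attained at every fixed depth, in every dimension $k>0$. This covers the model $Y=R(X)+\varepsilon$ with Hölder $R$ and exponential truncation, of the kind simulated in [2], including when $R(x)<0$.

## CONCLUSION

For analytic conditional densities, a nondegenerate conditional mode remains estimable after the truncation edge has passed it. In finite dimension and under (H5), truncation leaves the minimax rate unchanged above an explicit critical depth. Below that depth, the rate no longer depends on the dimension. For the infinite dimensional covariates of Theorem 5.5 iii), the rate is unchanged at every fixed depth.

Our bounds differ by a factor $\ln n$ at the critical depth, and by at most this factor for general covariates under (H5). We have not treated adaptation to $\sigma$ and $\beta$. The constants depend on the interval $I$, and we make no claim about performance in small samples.

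## APPENDIX

The letters $c$ and $C$ denote positive constants that may change from line to line. By (H3),
$$pG(y_+)\le\mu(\xi)\le1,\qquad p\le\gamma\le1/G(y_+).$$
By (H2), $|\mu(\xi)-\mu(x)|\le Ld^\beta(\xi,x)$. Consequently
$$\sup_S|v_x|\le C,\qquad\int v_\xi\le C,\qquad\sup_S|v_\xi-v_x|\le Cd^\beta(\xi,x).\tag{7}$$
We also use $\Gamma(y)\ge pG(y_+)G(y)$.

*Proof of Lemma 3.3.* i) The function $\Gamma_n$ is the empirical distribution function of the variable equal to $T$ if $T\le y_+\le Y$, and to $+\infty$ otherwise. By (1) and the Dvoretzky–Kiefer–Wolfowitz inequality [15], the first bound holds with probability at least $1-e^{-\ell}/4$. For large $n$, this bound is at most $n^{-1/4}/2$.

Since $G$ is nondecreasing, $2\sqrt t\,\ln(1/G(a+t))\le\mathcal I$ for $t\le1$. Hence, for large $n$,
$$\Gamma(a+1/\ln n)\ge pG(y_+)e^{-\mathcal I\sqrt{\ln n}/2}\ge2n^{-1/4}.$$
So $a_n$ exists and $a_n\le a+1/\ln n$. It is one of the $T_i$, so $a_n\ge a$. On $[a_n,\infty)$ we have $\Gamma\le\Gamma_n+n^{-1/4}/2\le2\Gamma_n$.

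ii) Let $\lambda$ be a large constant and $h=h(me^{-2j}/\lambda)$. By (5), it suffices to show that $h_j\le h$. This is clear if $h=1$. Otherwise, since $\mathbf P(d(X,x)\le h)\ge pG(y_+)\Phi_x(h)$, the binomial variable $N(h)$ has mean at least
$$\tfrac12pG(y_+)\,\lambda\,\ell e^{2j}h^{-2\beta}.$$
By Chernoff's bound it exceeds half its mean, except with probability $\exp(-pG(y_+)\lambda\ell e^{2j}/16)$. For large $\lambda$ this gives $h_j\le h$, and the exceptional probabilities sum over $j$ to at most $e^{-\ell}/4$. □

*Proof of Lemma 3.4.* We first bound $D$ from below. We have $A\ge a$, and $z_a(1+is)-a\ge c\min(s^2,1)$. Lemma 3.3 therefore gives
$$\Gamma_n(z_A(1+is))\ge c\,G\big(a+c\min(s^2,1)\big).$$
For $w\in\mathcal R$, the Poisson kernel is at most $C/(1+s^2)$. Hence
$$\ln\frac1{|D(w)|}\le C\int_{\mathbb R}\Big[1+\ln\frac1{G(a+c\min(s^2,1))}+\ln\coth\frac{\pi|s|}2\Big]\frac{ds}{1+s^2}\le C,$$
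where the last step uses (H5) and the substitution $t=cs^2$. Thus $|Q_j(w)|\ge ce^{j\operatorname{Re}w}$ on $\mathcal R$.

i) For $y=z_A(1+is)$, (2) gives $|Q_j(1\pm is)|=\Gamma_n(y)\tanh(\pi s/2)\,e^{j+1-s^2}$. Also $|1\pm is-w|\ge c$ on $\mathcal R$. The claim follows from the definition of $K_j$.

ii) Let $U=u\circ z_A$. The substitution $y=z_A(1+is)$ gives
$$\int K_j(w,y)u(y)\,dy=\frac1{2\pi Q_j(w)}\int_{\mathbb R}\frac{(Q_jU)(1+is)}{1+is-w}\,ds.$$
The function $Q_jU$ is holomorphic on $\{0<\operatorname{Re}w<1\}$ and is $O(e^{-(\operatorname{Im}w)^2})$ there. Apply Cauchy's formula on smaller strips, and pass to the boundary by Fatou's theorem and dominated convergence. The right-hand side equals
$$U(w)+\frac1{2\pi Q_j(w)}\int_{\mathbb R}\frac{(Q_jU)(is)}{is-w}\,ds.$$
Since $|Q_j(is)|\le e^{-s^2}$, the last term has the stated form. □

*Proof of Lemma 3.5.* We condition on the first $n_1$ observations and on the remaining covariates, and work on $\Omega$. The number of edges used in Step 4 is bounded by a constant. Fix one of them, $A$.

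Write $\mathcal K_ju(w)=\int K_j(w,y)u(y)\,dy$. Let $\bar v_j$ be the average of the $N_j$ functions $v_{X_i}$ in the ball of radius $h_j$. By (1), the conditional mean of the $j$th term of (3) is $(\mathcal K_j-\mathcal K_{j-1})(\bar v_j\Gamma/\Gamma_n)$. Telescoping gives
$$V_A-v_x\circ z_A=(\mathcal K_Jv_x-v_x\circ z_A)+\sum_{j=0}^J\big(B_j+B_j^*+e^{j(1-w)}Z_j\big),\tag{8}$$
where
$$B_j=(\mathcal K_j-\mathcal K_{j-1})(\bar v_j-v_x),\qquad B_j^*=(\mathcal K_j-\mathcal K_{j-1})\Big(\bar v_j\frac{\Gamma-\Gamma_n}{\Gamma_n}\Big).$$
By Lemma 3.4 i), $Z_j(w)$ is an average of $N_j$ independent centred variables, each holomorphic in $w$ and bounded by $C$ on $\mathcal R$. The definition of $h_j$ gives
$$\sqrt{\ell/n}\le\sqrt{\ell/N_j}\le e^{-j}h_j^\beta.\tag{9}$$

*Deterministic terms.* On $\mathcal R$, Lemma 3.4 ii) and (7) yield
$$|e^{Jw}(\mathcal K_Jv_x-v_x\circ z_A)|\le C,\qquad|e^{jw}B_j|\le Ch_j^\beta .$$
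Lemma 3.4 i), Lemma 3.3 i), (7) and (9) yield $|e^{jw}B_j^*|\le Ce^j\sqrt{\ell/n}\le Ch_j^\beta$.

*Random terms.* Let $\Xi_j$ be the sum over the edges of $\sqrt{N_j}\oint_{\partial\mathcal R}|Z_j(w)|\,|dw|$. Hoeffding's inequality bounds the sub-Gaussian norm of $\sqrt{N_j}Z_j(w)$ by $C$ at each $w$; see [18, Chapter 2]. By the triangle inequality for this norm, $\Xi_j$ also has sub-Gaussian norm at most $C$. On the segment defining $\mathcal R$, Cauchy's formula and (9) give
$$|Z_j|+|Z_j'|\le C\,\Xi_jN_j^{-1/2}\le Ce^{-j}h_j^\beta\,\Xi_j/\sqrt\ell.$$

*Conclusion.* Differentiate (8) at $w=\omega(A(y)-y)$, using Cauchy's inequality for the deterministic terms. The derivative of $\omega$ is bounded on $[\tau,\infty)$. Also $me^{-2J}\le2e^2$, so $\delta(me^{-2J})\ge c$ by (5), and the first term of (8) is absorbed in the term $j=J$. With Lemma 3.3 ii), we get for all $y\in I$
$$|g_n(y)-v_x'(y)|\le C\sum_{j=0}^J(1+j)e^{-j\omega(A(y)-y)}\delta(me^{-2j})\Big(1+\frac{\Xi_j}{\sqrt\ell}\Big).$$
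If $y\ge a-\Delta'$, then $A(y)-y\le\Delta'+1/\ln n$ by (4). Since $j\le\frac12\ln n$, it follows that $e^{-j\omega(A(y)-y)}\le Ce^{-j\omega(\Delta')}$.

The supremum in the lemma is therefore at most $C\bar r_m(\Delta')(1+\Xi/\sqrt\ell)$, where $\Xi$ is a convex combination of the $\Xi_j$ with deterministic weights. Its sub-Gaussian norm is at most $C$. Hence $\Xi\le C\sqrt\ell$ with probability at least $1-e^{-\ell}/4$. □

*Proof of Lemma 5.2.* Put
$$U(w)=\tfrac12\big[E(w)e^{-\Lambda w}+E(2-w)e^{-\Lambda(2-w)}\big].$$
The map $z_a$ sends $\{0<\operatorname{Re}w<2\}$ onto $S$ and identifies exactly the points $w$ and $2-w$. Since $U(2-w)=U(w)$, we have $U=u\circ z_a$ for a function $u$ holomorphic on $S$; the singularity at $a$ is removable. The function $U$ is real on $(0,1)$ and on the line $\operatorname{Re}w=1$, so $u$ is real on $\mathbb R$.

For large $\Lambda$ we have $|U|\le1$ on the lines $\operatorname{Re}w=0$ and $\operatorname{Re}w=1$. The three lines theorem gives $\sup_S|u|\le1$.

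Next, $|U(1+is)|\le|E(1+is)|e^{-\Lambda}$. Admissibility gives $u^2G\le e^{2-2\Lambda}$ on $[a,\infty)$, and $G$ vanishes below $a$. This proves the third bound in (6).

The function $u$ is positive on $(-\infty,a)$. It is at least $c_Ee^{-\Lambda\omega}$ on $(-\infty,\theta_0]$, where $f_0$ has positive mass, and it is $O(e^{-\Lambda})$ uniformly on $[a,\infty)$. Since $\omega<1$, we get $\int uf_0>0$ for large $\Lambda$.

Finally, $U'(\omega)=-(\frac12+o(1))E(\omega)\Lambda e^{-\Lambda\omega}$ as $\Lambda\to\infty$, and $u'(\theta_0)=U'(\omega)/z_a'(\omega)$ with $z_a'(\omega)>0$. □

*Proof of Lemma 5.3.* We begin with the second claim. Let $\bar u=\int uf_0\in(0,1]$ and $h=h(ne^{-2\Lambda})$. For a small constant $\varepsilon$ and a large number $b$, put
$$\psi=\bar uf_0(\cdot+b)-uf_0,\qquad\eta(\xi)=\varepsilon\big(h^\beta-d^\beta(\xi,x)\big)_+,\qquad f_1(\cdot|\xi)=f_0+\eta(\xi)\psi.$$
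We compare $f_1$ with the model in which $f(\cdot|\xi)=f_0$ for all $\xi$.

*Membership in $\mathcal C$.* We have $\int\psi=0$, $f_1\ge(1-\varepsilon)f_0$ and $\|\psi\|\le2M$. So $f_1$ is a conditional density, and it satisfies (H2) and (H3) for small $\varepsilon$.

The density $f_0$ is integrable and has bounded derivatives, so $f_0'$ tends to zero at infinity. Since $f_0'(\theta_0)=0$, we can choose $b$ so large that
$$\psi'(\theta_0)\ge\tfrac12f_0(\theta_0)|u'(\theta_0)|>0.$$
By (H6), $f_0''\le-3\kappa$ on a neighbourhood $O\subset I$ of $\theta_0$. By Cauchy's inequality, $f_1(\cdot|x)-f_0$ and its first two derivatives are at most $C\varepsilon$ in absolute value. For small $\varepsilon$, we thus have $f_1''(\cdot|x)\le-2\kappa$ on $O$, and $f_1(\cdot|x)$ has a critical point $\theta_1\in(\theta_0,\theta_0+C\varepsilon]$.

Inequality (H4) at $\theta_1$ holds on $O$ by concavity. On $I\setminus O$ it follows from
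$$f_1(\theta_1|x)-f_1(y|x)\ge2\kappa(y-\theta_0)^2-C\varepsilon\ge\kappa(y-\theta_1)^2 .$$
Hence both models belong to $\mathcal C$. Since $f_1''(\cdot|x)$ is bounded,
$$\theta_1-\theta_0\ge c\,f_1'(\theta_0|x)\ge c\,\varepsilon h^\beta|u'(\theta_0)|.\tag{10}$$

*Distance between the observed laws.* The function $\eta$ vanishes outside the open ball of radius $h$. The definition of $h$ therefore gives $\mathbb E\eta^2(X)\le\varepsilon^2e^{2\Lambda}/n$. Moreover,
$$(\sqrt{f_1}-\sqrt{f_0})^2\le2\eta^2u^2f_0+2f_0(\cdot+b).$$
Each observed law is the normalization of $1_{\{t\le y\}}f(y|\xi)\,\mathbb P_X(d\xi)\,G(dt)\,dy$, whose mass is at least $pG(y_+)$. We use the inequality $\big\|e/\|e\|_2-e'/\|e'\|_2\big\|_2\le2\|e-e'\|_2/\|e\|_2$ for the square roots of these measures. The $L^2$ distance $H$ between the root densities of one observation then satisfies
$$nH^2\le Cn\,\mathbb E\eta^2(X)\int u^2Gf_0+Cn\int G(y-b)f_0(y)\,dy\le C\varepsilon^2+Cn\int G(y-b)f_0(y)\,dy.$$
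Fix $\varepsilon$ small, independently of $u$, $\Lambda$ and $n$. Then take $b$ so large that $nH^2<1/4$. The laws of the two samples are at total variation distance at most $\sqrt nH<1/2$.

If $r<(\theta_1-\theta_0)/2$, the events $\{|\hat\theta-\theta_0|\le r\}$ and $\{|\hat\theta-\theta_1|\le r\}$ are disjoint. They cannot both have probability at least $3/4$ under their respective laws. So $R_n(G)\ge(\theta_1-\theta_0)/2$, and (10) proves the second claim.

For the first claim, repeat the construction with $\Lambda=0$, $b=0$ and $u(z)=1/(1+e^{\pi z/(2\sigma)})$. This function is bounded by one on $S$, and it is positive with negative derivative on $\mathbb R$. Now $\psi=(\bar u-u)f_0$, so $\psi'(\theta_0)=f_0(\theta_0)|u'(\theta_0)|$ and $(\sqrt{f_1}-\sqrt{f_0})^2\le\eta^2f_0$. Hence $nH^2\le C\varepsilon^2$ for any $G$, including $G\equiv1$, and (10) gives $R_n(G)\ge c\,\delta(n)$. □

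*Proof of Lemma 5.4.* The function $\chi(s)=\frac12\ln(1/G(z_a(1+is)))$ is nonnegative, even and nonincreasing in $|s|$. Since $z_a(1+is)-a\le Cs^2$ and $\mathcal I=\infty$, its integral over $[-1,1]$ is infinite. There are thus even continuous functions $g$, supported in $[-1,1]$, with $0\le g\le\chi$ and $\int g$ arbitrarily large.

Let $q$ be the convolution of $g$ with a centred Gaussian density, narrow enough that $q\le g+1$ and $\int_{-2}^2q\ge\frac12\int g$. Its Fourier transform $\hat q$ is real, even and has Gaussian decay. Define the entire function
$$\Theta(w)=\frac1{2\pi}\int_{\mathbb R}\hat q(\lambda)\frac{\sinh\lambda w}{\sinh\lambda}\,d\lambda,$$
which is real on $\mathbb R$. We have
$$\operatorname{Re}\Theta(t+is)=\frac1{2\pi}\int_{\mathbb R}\hat q(\lambda)\frac{\sinh\lambda t}{\sinh\lambda}\cos\lambda s\,d\lambda.$$
This is bounded for $0\le t\le2$, vanishes for $t=0$, and equals $q(s)\le\chi(s)+1$ for $t=1$. Hence $E=e^\Theta$ is admissible.

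The bounded harmonic function $\operatorname{Re}\Theta$ is the Poisson integral of its boundary values on the strip $\{0<\operatorname{Re}w<1\}$. The Poisson kernel is positive and continuous, so $\Theta(\omega)\ge c\int_{-2}^2q\ge\frac c2\int g$, which is arbitrarily large. □
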